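# Robust Compressed Sensing using Imperfect Generative Models: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $x^*\in\mathbb R^n$ from $m$ heavy-tailed linear measurements, an $\epsilon$ fraction of which are corrupted, using a $d$-layer ReLU network $G:\mathbb R^k\to\mathbb R^n$ as a prior. Jalal, Liu, Dimakis and Caramanis proved squared error $O(\sigma^2)$ from $O(kd\log n)$ measurements, where $\sigma^2$ is the noise variance. Their signal must lie exactly in the range of $G$.

We allow any signal, at an unknown distance $\Delta$ from the range. For centered measurement vectors with four moments, our estimator has squared error
$$\Delta^2+O\Big((\sigma^2+\Delta^2)\frac{kd\log n}{m}+\sigma^2\epsilon^2+\Delta^{2/3}(\sigma\epsilon)^{4/3}+\Delta^2\epsilon\Big).$$
We prove that every term is necessary in the compressed regime. The mixed term shows that representation error, noise and outliers together cost more than any two of them do. We also obtain the optimal rate for non-centered measurements, and under only $p\in(2,4]$ moments.

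## 1 Introduction

In compressed sensing one observes $y=Ax^*+\eta$, where $A\in\mathbb R^{m\times n}$ has far fewer rows than columns and $\eta$ is noise. Prior knowledge of $x^*$ must replace the missing equations. Bora et al. [2] took this prior to be the range of a generative network $G$, and showed that $O(kd\log n)$ Gaussian measurements suffice.

Jalal et al. [1] extended this to isotropic rows with bounded fourth moments, noise of variance $\sigma^2$, and a small constant fraction of outliers in both $A$ and $y$. Their main theorem concerns a signal $x^*=G(z^*)$. It states that any $\tau$-approximate solution $\hat z$ of a median-of-means (MOM) tournament satisfies
$$\|G(\hat z)-x^*\|^2\le c(\sigma^2+\tau).$$

This bound does not improve with more measurements or fewer outliers. It also says nothing once the representation error $\Delta=\min_z\|G(z)-x^*\|$ is positive, as it is for real images. We ask for the best possible error as a joint function of $m,\epsilon,\sigma$ and $\Delta$.

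For centered rows with four moments, our results show that outliers add $\sigma^2\epsilon^2$ to the squared error when $\Delta=0$, and add $\Delta^2\epsilon$ when $\sigma=0$. One might expect the general cost to be the sum of the two. This is false: a third term, $\Delta^{2/3}(\sigma\epsilon)^{4/3}$, dominates both when $\sigma\epsilon\ll\Delta\ll\sigma\epsilon^{1/4}$.

### 1.1 Contributions

- **(Algorithm)** We introduce a min-max objective in which a challenger chooses both a point in the range and a clipping level. The output is the average of two generated signals. The objective uses $\epsilon$ and the confidence level, but not $\sigma$, $\Delta$ or the moment parameters.
- **(Analysis and Guarantees)** Theorem 5.3 strengthens the guarantee of [1]. It covers every $x^*$ with leading constant one on $\Delta^2$, and its remainder vanishes with $kd\log n/m$ and $\epsilon$. It needs only $p>2$ moments and allows an adaptive adversary.
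- **(Optimality)** Theorem 5.4 matches the entire remainder up to constants. In particular, it does so for each small fixed $\epsilon>0$ throughout $kd\log n\ll m\ll n$, provided $d\ge2$ and $kd\le\sqrt n$. To our knowledge the mixed term is new, both as an upper and as a lower bound.

### 1.2 Related work

MOM tournaments come from [3, 4]. The strongest later guarantees we know for finite-variance noise over structured classes are the following.

- Depersin [5] obtains squared error of order $\sigma^2(\text{complexity}/m+\epsilon)$ for sparse regression with heavy-tailed rows. The residual must be uncorrelated with the rows, which here means $\Delta=0$.
- Oliveira and Resende [6] allow misspecification but require a convex class. With four moments on the rows, their contamination term is of order $(\sigma^2+\Delta^2)\epsilon$.
- Li and Neykov [7] treat well-specified star-shaped classes with light-tailed design and obtain the term $\sigma^2\epsilon$. They raise the question of what changes when the noise is independent of the design.

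For well-specified Gaussian models, Gao [8] attains $\sigma^2\epsilon^2$ using regression depth. For linear regression with $p$ moments on both rows and noise, Bakshi and Prasad [9] efficiently attain relative excess risk $\epsilon^{2-2/p}$ for independent noise and $\epsilon^{2-4/p}$ in general. They also state a lower bound of order $\epsilon^{2-2/p}$ for independent uniform noise. The case $\Delta=0$ of Theorem 5.3 shows that such a bound cannot hold under our Assumption 1 with a moment constant independent of $\epsilon$.

Several of our tools are borrowed. Leaving a non-convex class to obtain leading constant one is an idea from aggregation [11, 13, 14]. Lemma 5.1 is a midpoint version of an inequality in [12]. Min-max estimation with truncated losses appears in [15], and our choice of clipping level follows Lepski's principle [16]. Symmetrizing the noise by differencing samples is used in [10].

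Lower bounds for generative priors without outliers appear in [17, 18]. Our network combines the group-sparse signals of [17] with digit extraction [19]. We also use the two-point argument of [20], the hidden-direction construction of [21], and the idea from [22] of cancelling a conditional mean with outliers.

## 2 Notation

The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. We write $f\lesssim g$ or $f=O(g)$ if $f\le cg$, where $c$ depends only on the parameters $(C,p)$ below. In Appendix D these constants are universal. Set $t_+=\max(t,0)$ and $\psi(t)=\max(-1,\min(t,1))$. TV and KL denote total variation distance and Kullback–Leibler divergence.

## 3 Problem formulation

Let $G:\mathbb R^k\to\mathbb R^n$, with $k\le n$, be a ReLU network with $d$ layers of width at most $n$, possibly with biases. For a signal $x^*\in\mathbb R^n$ and a failure probability $\delta\in(0,1)$, put
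$$S=G(\mathbb R^k),\qquad \Delta=\operatorname{dist}(x^*,S),\qquad D=kd\log\frac{en}{k},\qquad \alpha=\frac{D+\log(1/\delta)}{m}.$$

Each layer cuts each existing linear region by at most $n$ hyperplanes, hence into at most $(en/k)^k$ pieces (compare [2, Lemma 8.3]). So $S$ is a union of at most $e^D$ polyhedra of dimension at most $k$. Our upper bound uses only the following consequence.

> **(∗)** $D\ge1$, and $S$ is a nonempty closed set covered by at most $e^D$ affine subspaces of dimension at most $D$.

**Definition 1 (Heavy-tailed rows).** Let $2<p\le4$. A random vector $a$ is $(C,p)$-heavy-tailed if $\mathbb Eaa^\top=I$ and $\|\langle a,v\rangle\|_p\le C\|v\|$ for all $v$.

**Definition 2 ($\epsilon$-corrupted samples).** An adversary sees $m$ clean pairs $(a_i,y_i)$ and replaces at most $\epsilon m$ of them by arbitrary pairs.

**Assumption 1.** The clean pairs are i.i.d. with $y_i=\langle a_i,x^*\rangle+\eta_i$. The row $a_i$ is $(C,p)$-heavy-tailed. The noise $\eta_i$ is independent of $a_i$, with mean zero and variance at most $\sigma^2$.

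The setting of [1] is $p=4$ and $\Delta=0$, with Huber contamination: the pairs are i.i.d. from $(1-\epsilon)P+\epsilon Q$, where $P$ is the clean law. By Bernstein's inequality, such a sample is $2(\epsilon+\alpha)$-corrupted with probability at least $1-\delta$. Substituting this value for $\epsilon$ changes our remainder only by a constant factor; see (10).

## 4 Our Algorithm

The reconstruction is chosen from the set of midpoints
$$S_2=\{(x_1+x_2)/2:\ x_1,x_2\in S\}\supseteq S.$$

### 4.1 Clipped tournament objective

Let $\beta=4\epsilon+48\alpha$. Take a candidate $x\in S_2$, a challenger $x'\in S\setminus\{x\}$ and a clipping level $K>0$. With $v=(x'-x)/\|x'-x\|$, define on the observed data
$$T_K(x,x')=\frac1m\sum_{i=1}^m\psi\left(\frac{\langle a_i,v\rangle\,\big(y_i-\langle a_i,\;x+0.46(x'-x)\rangle\big)}{K}\right).\tag{1}$$
We say that $x'$ *beats* $x$ at level $K$ if $T_K(x,x')>\beta$. The objective records the highest level at which $x$ is beaten:
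$$F(x)=\sup\{(\beta K)^2:\ \text{some }x'\in S\text{ beats }x\text{ at level }K\},\qquad \sup\emptyset=0.\tag{2}$$

With $1/2$ in place of $0.46$, the numerator in (1) would be a normalized difference of squared losses. The smaller constant gives the challenger a slight advantage, which leads to the leading constant one.

Outliers move $T_K$ by at most $2\epsilon$ at every level. A small $K$ limits their effect on the reconstruction, but clipping then biases the comparison when $x^*\notin S$. Minimizing (2) balances these two effects without knowing $\Delta$ or $\sigma$.

> **Algorithm 1.**
> 1. Optionally, if the clean rows are centered, replace the data by the $\lfloor m/2\rfloor$ pairs $(a_{2i-1}-a_{2i},\,y_{2i-1}-y_{2i})/\sqrt2$. Replace $(m,\epsilon)$ by $(\lfloor m/2\rfloor,3\epsilon)$.
> 2. Output any $\hat x=(G(z_1)+G(z_2))/2$ with $F(\hat x)\le\inf_{S_2}F+\tau$.

**Computational considerations.** Like the tournament of [1], this is a non-convex min-max problem in the latent variables. Our guarantee is statistical and applies to every approximate minimizer. We do not claim a polynomial running time.

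## 5 Theoretical results

We first show that some midpoint withstands all challengers at the population level. We then control the clipped averages.

### 5.1 Midpoints and clipped averages

**Lemma 5.1.** There is $\bar x\in S_2$ with $\|\bar x-x^*\|\le\Delta$ such that
$$\langle x^*-\bar x,\;x'-\bar x\rangle\le0.45\,\|x'-\bar x\|^2\qquad\text{for all }x'\in S.$$

Let $\mathcal V$ be the set of unit vectors parallel to some $x'-x$ with $x'\in S$ and $x\in S_2$. Set $L=(50C^p)^{1/(p-2)}$ and $\phi(u)=\min(u^2,L^2)$. For a unit vector $v$ and $u=\langle a,v\rangle$, we have $\mathbb Eu^2\mathbf 1\{|u|>L\}\le C^p/L^{p-2}$. Therefore
$$\mu_v:=\mathbb E\phi(\langle a,v\rangle)\in[0.98,1].$$

**Lemma 5.2.** There is $c_1=c_1(C,p)\ge1$ with the following property. Suppose that Assumption 1 holds, that $\beta\le1$, and that $R,r_0>0$ satisfy
$$r_0\ge c_1\sigma\sqrt\alpha,\qquad r_0\ge c_1R\beta^{1-2/p},\qquad r_0^{p-1}\ge c_1R(\sigma\beta)^{p-2}.\tag{3}$$
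Suppose also that $\eta$ is symmetric or that $r_0\ge c_1\sigma\sqrt\beta$. Fix $h$ with $\|h\|\le R$. Then with probability at least $1-\delta/2$, the clean sample satisfies
$$\left|\frac1m\sum_{i=1}^m\psi\left(\frac{\langle a_i,v\rangle(\eta_i+\langle a_i,h\rangle)+t\,\phi(\langle a_i,v\rangle)}{K}\right)-\frac{\langle v,h\rangle+t\mu_v}{K}\right|\le\frac\beta2\tag{4}$$
for all $v\in\mathcal V$, $|t|\le R$ and $K\ge r_0/\beta$.

The third condition in (3) is the source of the mixed term.

### 5.2 Main results

Define
$$\rho^2=\sigma^2(\alpha+\epsilon^2)+\Delta^{\frac{2}{p-1}}(\sigma\epsilon)^{\frac{2(p-2)}{p-1}}+\Delta^2(\alpha+\epsilon)^{2-\frac4p}.\tag{5}$$

**Theorem 5.3.** There is $c=c(C,p)$ such that the following holds whenever $\alpha+\epsilon\le1/c$. Fix $x^*\in\mathbb R^n$ and $\tau>0$, and observe $m$ $\epsilon$-corrupted samples under Assumption 1. With probability at least $1-\delta$, every output $\hat x$ of Algorithm 1 satisfies the applicable bound below.

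(a) If the noise is symmetric, or if the rows are centered and Step 1 is used, then
$$\|\hat x-x^*\|^2\le\Delta^2+c(\rho^2+\tau).$$

(b) With neither assumption, and with Step 1 omitted,
$$\|\hat x-x^*\|^2\le\Delta^2+c(\rho^2+\sigma^2\epsilon+\tau).$$

For signals in $S$, one event of probability at least $1-\delta$ serves all of them at once, and $S_2$ may be replaced by $S$ in Step 2.

**Theorem 5.4.** There is a universal $c>0$ such that the following holds. Let $2<p\le4$, $C\ge4$, $\sigma,\Delta\ge0$, $0\le\epsilon\le1/2$ and $\delta=1/10$. Suppose that $n\ge1/c$, $d\ge2$, $kd\le\sqrt n$ and
$$2D\le m\le c\max\{\sqrt n,\ \epsilon^5n\}.\tag{6}$$

(a) There is a network $G$ as in Section 3 such that every estimator $\hat x$ satisfies
$$\Pr\big[\|\hat x-x^*\|^2\ge\Delta^2+c\rho^2\big]\ge1/3$$
on some instance of Assumption 1. The instance has $\operatorname{dist}(x^*,S)=\Delta$, centered rows, Gaussian noise and Huber contamination at level $\epsilon$.

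(b) If all instances of Assumption 1 are allowed, the same holds with $\rho^2+\sigma^2\epsilon$ in place of $\rho^2$.

When $\Delta=0$, the upper limit on $m$ is not needed.

Some upper limit on $m$ is necessary when $\Delta>0$. For $m\gg n$, Theorem 5.3 applied with $S=\mathbb R^n$ gives an error that does not involve $\Delta$ at all. The proofs are in Appendices A–D.

**Sample complexity.** Take $p=4$, $\Delta=0$, $m$ a large multiple of $D$, and $\log(1/\delta)$ a small multiple of $m$. Theorem 5.3(b) then gives the guarantee $O(\sigma^2+\tau)$ of [1]. For larger $m$ it gives $O(\sigma^2(\alpha+\epsilon)+\tau)$, and centered rows improve $\epsilon$ to $\epsilon^2$.

**Statistical accuracy and robustness.** The mixed term describes a trade-off. Take $p=4$ and $\alpha\le\epsilon^2$ in case (a). By the weighted AM–GM inequality, simultaneously for all $\lambda\in[\epsilon,1]$,
$$\|\hat x-x^*\|^2\le(1+O(\lambda))\Delta^2+O\big(\sigma^2\epsilon^2/\sqrt\lambda+\tau\big).$$
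Conversely, apply Theorem 5.4 with $\Delta$ a small multiple of $\sigma\epsilon\lambda^{-3/4}$. It shows that any guarantee of the form $(1+\lambda)\Delta^2+f\sigma^2$ requires $f\gtrsim\epsilon^2/\sqrt\lambda$. Thus the factor $1+O(\epsilon)$ and the noise term $O(\sigma^2\epsilon^2)$ are each attainable, but not in the same bound.

**Other generators.** Theorem 5.3 holds for every set satisfying (∗). Suppose $G$ is any $\Lambda$-Lipschitz map on the unit ball of $\mathbb R^k$, and let $S$ be the image of a $(\zeta/\Lambda)$-net. The theorem then holds with $D=1+k\log(1+2\Lambda/\zeta)$ and with $\Delta+\zeta$ in place of $\Delta$.

## 6 Conclusion

We have determined, up to constants in the remainder, how accurately an imperfect generative prior allows recovery from heavy-tailed and corrupted measurements. The lower bound is for constant confidence, and we have not optimized the factor $\epsilon^5$ in (6). The exact transition as $m$ approaches $n$ remains open, as does the rate attainable by efficient algorithms.

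## References

[1] A. Jalal, L. Liu, A. G. Dimakis, C. Caramanis. Robust compressed sensing using generative models. NeurIPS, 2020.

[2] A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. ICML, 2017.

[3] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. arXiv:1608.00757.

[4] G. Lecué, M. Lerasle. Robust machine learning by median-of-means: theory and practice. Ann. Statist., 2020.

[5] J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

[6] R. I. Oliveira, L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

[7] Y. Li, M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

[8] C. Gao. Robust regression via multivariate regression depth. Bernoulli, 2020.

[9] A. Bakshi, A. Prasad. Robust linear regression: optimal rates in polynomial time. arXiv:2007.01394.

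[10] A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.

[11] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS, 2007.

[12] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[13] S. Mendelson. An unrestricted learning procedure. J. ACM, 2019.

[14] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.

[15] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. Ann. Statist., 2011.

[16] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.

[17] Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.

[18] A. Kamath, S. Karmalkar, E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.

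[19] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Comput., 1998.

[20] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.

[21] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[22] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.

[23] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[24] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.

## A Proof of Lemma 5.1

Translate so that $x^*=0$, and let $x_0\in S$ have norm $\Delta$. Let $\bar x$ minimize
$$\Phi(x)=\|x\|^2+\tfrac12\|x-x_0\|^2$$
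over the closed set $\{(x_0+x')/2:x'\in S\}$. Then $\|\bar x\|^2\le\Phi(x_0)=\Delta^2$.

For $x'\in S$, the parallelogram law and $\|x_0\|\le\|x'\|$ give
$$\Phi(\bar x)\le\Phi\Big(\frac{x_0+x'}2\Big)=\tfrac12\|x_0\|^2+\tfrac12\|x'\|^2-\tfrac18\|x_0-x'\|^2\le\|x'\|^2-\tfrac18\|x_0-x'\|^2.$$
Since $(s+t)^2\le10(s^2/2+t^2/8)$, it follows that
$$\|x'\|^2-\|\bar x\|^2\ge\tfrac12\|\bar x-x_0\|^2+\tfrac18\|x_0-x'\|^2\ge\tfrac1{10}\|x'-\bar x\|^2.$$
The left side equals $\|x'-\bar x\|^2-2\langle x^*-\bar x,x'-\bar x\rangle$. Rearranging proves the lemma. ∎

## B Proof of Lemma 5.2

Implicit constants in this proof do not depend on $c_1$. Put $K_0=r_0/\beta$. For $K\ge K_0$, the conditions (3) give
$$\frac{\sigma\sqrt\alpha}{K}\le\frac\beta{c_1},\qquad \frac RK\le\frac{\beta^{2/p}}{c_1},\qquad \frac{R\sigma^{p-2}}{K^{p-1}}\le\frac\beta{c_1}.\tag{7}$$
For a unit vector $v$ and $|t|\le R$, write
$$u=\langle a,v\rangle,\qquad Y=u\langle a,h\rangle+t\phi(u),\qquad f=\psi\big((u\eta+Y)/K\big).$$
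Isotropy gives $\mathbb EY=\langle v,h\rangle+t\mu_v$. Hölder's inequality gives $\|Y\|_{p/2}\le2C^2R$.

**Bias.** For real $w$ and $z$, the difference $\psi(w+z)-\psi(w)$ lies between $0$ and $z$. It equals $z$ when $|w|,|z|\le1/2$. Hence
$$|\psi(w+z)-\psi(w)-z|\le|z|\big(|2w|^{p-2}+|2z|^{p/2-1}\big).$$
Apply this with $w=u\eta/K$ and $z=Y/K$. By independence, Hölder's inequality and $p-2\le2$,
$$\mathbb E|Y||u\eta|^{p-2}\le\|Y\|_{p/2}\,\|u\|_p^{p-2}\,\sigma^{p-2}\lesssim R\sigma^{p-2}.$$
If $\eta$ is symmetric, then $\mathbb E\psi(u\eta/K)=0$. Otherwise we use $\mathbb Eu\eta=0$ and $|\psi(w)-w|\le w^2$, which give $|\mathbb E\psi(u\eta/K)|\le\sigma^2/K^2\le\beta/c_1^2$. In both cases, (7) yields
$$\Big|\mathbb Ef-\frac{\mathbb EY}{K}\Big|\lesssim\frac{R\sigma^{p-2}}{K^{p-1}}+\Big(\frac RK\Big)^{p/2}+\frac{\beta}{c_1^2}\lesssim\frac\beta{c_1}.\tag{8}$$

**Variance.** We have $\psi(w+z)^2\le2w^2+2|z|^{p/2}$. So $\nu:=\sup\mathbb Ef^2$ satisfies $\nu\lesssim\sigma^2/K_0^2+\beta/c_1$. By (7) and $\alpha\le\beta$,
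$$\sqrt{\nu\alpha}\lesssim\beta/\sqrt{c_1}.\tag{9}$$

**Expected supremum on one subspace.** By (∗), $\mathcal V$ is covered by at most $e^{3D}$ linear subspaces of dimension at most $3D+1\le4D$. Fix one of them, $V$, with orthogonal projection $P_V$. Let
$$\Xi=\sup\Big|\frac1m\sum_if(a_i,\eta_i)-\mathbb Ef\Big|,$$
where the supremum is over unit $v\in V$, $|t|\le R$ and $K\ge K_0$. By continuity it may be taken over a countable set.

Let $M=CR(32/\beta)^{1/p}$ and $I=\mathbf 1\{|\langle a,h\rangle|\le M\}$. Markov's inequality gives $\mathbb E(1-I)\le\beta/32$. As $|f|\le1$, the functions $f(1-I)$ contribute at most $\beta/16$ to $\mathbb E\Xi$.

With $\xi=\eta+\langle a,h\rangle$, we have $fI=\psi\big(I(u\xi+t\phi(u))/K\big)$. Let $\varepsilon_i$ be independent random signs. Symmetrization and contraction (Appendix E) bound the contribution of the functions $fI$ by
$$\frac4{K_0}\left(\mathbb E\Big\|\frac1m\sum_i\varepsilon_iI_i\xi_iP_Va_i\Big\|+R\;\mathbb E\sup_v\Big|\frac1m\sum_i\varepsilon_iI_i\phi(\langle a_i,v\rangle)\Big|\right).$$

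For the first expectation, every unit $v$ satisfies
$$\mathbb EI\xi^2u^2\le\sigma^2+M^{4-p}\,\mathbb Eu^2|\langle a,h\rangle|^{p-2}\lesssim\sigma^2+R^2\beta^{1-4/p}.$$
Sum this over an orthonormal basis of $V$ and apply Jensen's inequality. The first expectation is then $O\big(\sqrt\alpha\,(\sigma+R\beta^{1/2-2/p})\big)$.

The function $\phi$ is $2L$-Lipschitz and vanishes at zero. Another contraction therefore bounds the second expectation by $4L\sqrt{4D/m}\lesssim\sqrt\alpha$. Since $\beta^{1/2-2/p}\ge1$, (7) gives
$$\mathbb E\Xi\le\frac\beta{16}+O\Big(\frac{\beta+\sqrt{\alpha\beta}}{c_1}\Big)\le\frac\beta{16}+O\Big(\frac\beta{c_1}\Big).$$

**Concentration.** Apply Bousquet's inequality (Appendix E) with $s=4\alpha m$, and use (9) and $12\alpha\le\beta/4$. With probability at least $1-e^{-4\alpha m}$,
$$\Xi\le2\,\mathbb E\Xi+\sqrt{8\nu\alpha}+12\alpha\le\frac{3\beta}8+O\Big(\frac\beta{\sqrt{c_1}}\Big).$$
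This fails for some subspace with probability at most $e^{3D-4\alpha m}=e^{-D}\delta^4\le\delta/2$. Adding (8) and taking $c_1$ large proves (4). ∎

## C Proof of Theorem 5.3

Suppose the rows are centered and Step 1 is used. The new clean rows are $(\sqrt2C,p)$-heavy-tailed. The new noise is independent of them, symmetric, and of variance at most $\sigma^2$. At most $\epsilon m\le3\epsilon\lfloor m/2\rfloor$ new pairs are corrupted. All parameters change by constant factors, so it suffices to prove (a) for symmetric noise, and (b).

**Parameters.** Let
$$r_0=c_2\Big(\sigma\sqrt\alpha+\sigma\beta+\Delta^{\frac1{p-1}}(\sigma\beta)^{\frac{p-2}{p-1}}+\Delta\beta^{1-\frac2p}+\sqrt\tau\Big),$$
with the extra summand $c_2\sigma\sqrt\beta$ in case (b). Put $R=2\Delta+5r_0$ and $K_0=r_0/\beta$.

Choose $c_2\ge4c_1$ with $c_2^{p-2}\ge7c_1$. Choose the constant in the theorem so that $10c_1\beta^{1-2/p}\le1$. The first two conditions in (3) follow, as does the extra condition needed in case (b). For the third, note that
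$$r_0^{p-1}\ge c_2^{p-2}\max(\Delta,r_0)\,(\sigma\beta)^{p-2}\qquad\text{and}\qquad R\le7\max(\Delta,r_0).$$

Since $\alpha\le1$ and $(p-2)/2\ge1-2/p$,
$$\Delta^{\frac1{p-1}}(\sigma\alpha)^{\frac{p-2}{p-1}}=\big(\Delta\alpha^{\frac{p-2}2}\big)^{\frac1{p-1}}\big(\sigma\sqrt\alpha\big)^{\frac{p-2}{p-1}}\le\Delta\alpha^{1-\frac2p}+\sigma\sqrt\alpha.\tag{10}$$
Hence $r_0^2\lesssim\rho^2+\tau$ in case (a), and $r_0^2\lesssim\rho^2+\sigma^2\epsilon+\tau$ in case (b).

Let $x_0\in S$ be a nearest point to $x^*$, and let $\bar x$ be given by Lemma 5.1. Both are deterministic. With probability at least $1-\delta$, (4) holds for both $h=x^*-\bar x$ and $h=x^*-x_0$. We work on this event. Corruption changes each $T_K$ by at most $2\epsilon\le\beta/2$.

**The optimal value is at most $r_0^2$.** Take $h=x^*-\bar x$ and a challenger $x'=\bar x+rv\in S$, with $r>0$ and $\|v\|=1$. Lemma 5.1 gives $\langle h,v\rangle\le0.45r$. So $t=\langle h,v\rangle_+/0.98$ satisfies $t\le0.46r$ and $t\le R$.

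On a clean pair, with $u=\langle a,v\rangle$, the numerator in (1) is
$$u(\eta+\langle a,h\rangle)-0.46\,ru^2\le u(\eta+\langle a,h\rangle)-t\phi(u).$$
The right side has mean $\langle h,v\rangle-t\mu_v\le0$. Since $\psi$ is nondecreasing, (4) gives $T_K(\bar x,x')\le\beta$ for all $K\ge K_0$. Thus $F(\bar x)\le r_0^2$.

**Approximate minimizers are accurate.** We now have $F(\hat x)\le r_0^2+\tau\le2r_0^2$. Therefore no challenger beats $\hat x$ at level $2K_0$.

If $\hat x=x_0$ we are done. Otherwise write $x_0=\hat x+rv$ with $r>0$ and $\|v\|=1$. Take $h=x^*-x_0$ and $t=\min(0.54r,R)$. On a clean pair, the numerator of $T_K(\hat x,x_0)$ is
$$u(\eta+\langle a,h\rangle)+0.54\,ru^2\ge u(\eta+\langle a,h\rangle)+t\phi(u).$$
By (4),
$$\beta\ge T_{2K_0}(\hat x,x_0)\ge\frac{\langle h,v\rangle+0.98\,t}{2K_0}-\beta,$$
so $\langle h,v\rangle+0.98t\le4r_0$.

We cannot have $t=R$, because $\langle h,v\rangle\ge-\Delta$ and $0.98R-\Delta>4r_0$. Hence $t=0.54r$, and $\langle h,v\rangle\le4r_0-0.525r$. Finally,
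$$\|\hat x-x^*\|^2=\Delta^2+2r\langle h,v\rangle+r^2\le\Delta^2+8r_0r-0.05r^2\le\Delta^2+320\,r_0^2.$$
This proves (a) and (b).

If $x^*\in S$, then $\bar x=x_0=x^*$. The event (4) is needed only for $h=0$, where it does not involve $x^*$. The comparison point $\bar x$ also lies in $S$. This proves the last assertion. ∎

## D Proof of Theorem 5.4

The part of $x^*$ outside the range will point in a random direction $h$. We show that the data reveal almost nothing about $h$ or about the coordinates of the rows along it. These hidden coordinates can then imitate a change of signal on rare, large rows.

### D.1 The network

**Proposition D.1.** There are $n_0\le n/2$ and a set $\Omega$ of unit vectors in $\mathbb R^{n_0}$ with the following properties.

1. Distinct points of $\Omega$ are at distance at least $1$.
2. $|\Omega|\ge16$ and $\log|\Omega|\ge c_0m\alpha$, for a universal $c_0\in(0,1]$.
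3. For every $b>0$, some network as in Section 3 has $b\Omega\times\{0\}\subseteq S\subseteq\mathbb R^{n_0}\times\{0\}$.

*Proof.* Let $N=\lfloor\sqrt n/2\rfloor$. We extract the base-$N$ digits of an integer input $r_1\in[0,N^{d-1})$.

For $1\le l\le d-1$, put $t=N^{d-l-1}$. Layer $l$ computes $(r_l-jt+1)_+$ and $(r_l-jt)_+$ for $0\le j<N$. Their difference is $\mathbf 1\{r_l\ge jt\}$, and one of these units equals $r_l$. So both the one-hot encoding of the leading digit and the remainder
$$r_{l+1}=r_l-t\sum_{j=1}^{N-1}\mathbf 1\{r_l\ge jt\}$$
are affine functions of layer $l$. The encodings are nonnegative, so later layers can copy them. Layer $d$ outputs all $d-1$ of them. The width is at most $dN$.

Run $k$ copies in parallel, which takes width at most $kdN\le n/2$, and pad the output with zeros. Put $s=k(d-1)$ and $n_0=sN$. The range contains the encodings of all $N^s$ words of length $s$.

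A Hamming ball of radius $s/2$ contains at most $2^sN^{s/2}$ words. Greedy selection therefore gives at least $(N/4)^{s/2}$ words at mutual distance more than $s/2$. Let $\Omega$ consist of their encodings divided by $\sqrt s$. Property 1 is immediate. Property 2 holds for large $n$, since $m\alpha=D+\log10$. Scaling the last layer gives property 3. ∎

### D.2 A hidden direction

**Proposition D.2.** Let $h$ be uniform on the unit sphere of $\mathbb R^\ell$, and let $\Gamma$ be an $m\times\ell$ standard Gaussian matrix. Let $W\in\mathbb R^m$ have independent coordinates with $|W_i|\le M_i$. Assume $h,\Gamma,W$ are independent, and put
$$B=Wh^\top+\Gamma(I-hh^\top).$$

(i) There is a universal $c_3>0$ such that $m+\|\mathbb EW\|^4+\sum_iM_i^4\le c_3\ell$ implies $\mathrm{TV}(B,\Gamma)\le0.01$.

(ii) If $\ell>m+2$, every unit vector $e=e(B)$ satisfies
$$\mathbb E\langle e,h\rangle^2\le\frac{\mathbb E\|W\|^2+1}{\ell-m-2}.$$

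*Proof of (i).* For $|s|<1$, the density of $N(sw,1-s^2)$ relative to $N(0,1)$ is Mehler's kernel
$$\mathcal M_s(w,x)=\frac1{\sqrt{1-s^2}}\exp\Big(\frac{2swx-s^2(w^2+x^2)}{2(1-s^2)}\Big)=\sum_{j\ge0}s^jH_j(w)H_j(x),$$
where the $H_j$ are the orthonormal Hermite polynomials. Since $s^2(w^2+x^2)\ge2|s|\,swx$,
$$\mathcal M_s(w,x)\le(1-s^2)^{-1/2}\exp\big(swx/(1+|s|)\big).\tag{11}$$

For $0<t<1$, let $B_t=tB+\sqrt{1-t^2}\,\Gamma'$, where $\Gamma'$ is an independent copy of $\Gamma$. Given $(h,W)$, the density of $B_t$ relative to $\Gamma$, at a matrix with rows $g_i$, is $\prod_i\mathcal M_t(W_i,\langle g_i,h\rangle)$.

Let $(h',W')$ be an independent copy of $(h,W)$, and let $r=\langle h,h'\rangle$. For a standard Gaussian vector $g$ we have $\mathbb E_gH_j(\langle g,h\rangle)H_{j'}(\langle g,h'\rangle)=r^j\mathbf 1\{j=j'\}$. This identity, followed by (11) and Hoeffding's lemma for each $W_iW_i'$, gives
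$$1+\chi^2(B_t\|\Gamma)=\mathbb E\prod_i\mathcal M_{t^2r}(W_i,W_i')\le\mathbb E\Big[(1-r^2)^{-m/2}\exp\Big(|r|\,\|\mathbb EW\|^2+\frac{r^2}2\sum_iM_i^4\Big)\Big].$$

Now use $|r|\,\|\mathbb EW\|^2\le\sqrt{c_3}\,(1+\ell r^2)/2$ and $e^{r^2}\le(1-r^2)^{-1}$. For small $c_3$, the right side is at most
$$e^{\sqrt{c_3}}\;\mathbb E(1-r^2)^{-\sqrt{c_3}\,\ell}\le e^{\sqrt{c_3}}\sqrt{\frac{\ell-1}{\ell-2-2\sqrt{c_3}\,\ell}}.$$
The last step uses two facts. The density of $r$ is proportional to $(1-r^2)^{(\ell-3)/2}$. For $x>1/2$, the integral $\int_{-1}^1(1-r^2)^{x-1}dr$ lies between $\sqrt{\pi/x}$ and $\sqrt{\pi/(x-1/2)}$, by log-convexity of the gamma function.

Since $\ell\ge1/c_3$, the bound tends to $1$ as $c_3\to0$. So for small $c_3$ we have $\mathrm{TV}(B_t,\Gamma)\le0.01$ for every $t$. Let $t\uparrow1$, using that TV is lower semicontinuous under weak convergence.

*Proof of (ii).* Condition on $W$. After multiplying $B$ on the left by an orthogonal matrix, we may assume $W=(\|W\|,0,\dots,0)$. Rows $2,\dots,m$ are then orthogonal to $h$. The component of row $1$ orthogonal to them is $\|W\|h+g$, where $g\perp h$ and $\|g\|^2\sim\chi^2_{\ell-m}$.

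Let $\Pi$ be the projection onto the row space of $B$. Then
$$\mathbb E\|\Pi h\|^2=\mathbb E\frac{\|W\|^2}{\|W\|^2+\|g\|^2}\le\frac{\|W\|^2}{\ell-m-2}.$$
For every orthogonal $O$, the pair $(BO^\top,Oh)$ has the same law as $(B,h)$. So, given $B$, the law of $h$ is invariant under orthogonal maps of $\ker B$, a space of dimension $\ell-m$. Therefore $\mathbb E\langle e,h\rangle^2\le\mathbb E\|\Pi h\|^2+1/(\ell-m)$. Average over $W$. ∎

### D.3 Reduction to the visible coordinates

Suppose $S\subseteq\mathbb R^{n_0}\times\{0\}$, and let $\ell=n-n_0\ge n/2$. For $(\theta,0)\in S$, a *reduced model* $P_\theta$ is a law of $(u,w,y)\in\mathbb R^{n_0}\times\mathbb R\times\mathbb R$ with
$$y=\langle u,\theta\rangle+\Delta w+\eta.$$
Here $(u,w)$ has identity second-moment matrix, and $\eta$ is independent noise as in Assumption 1.

For a unit vector $h\in\mathbb R^\ell$ and an independent standard Gaussian $g\in\mathbb R^\ell$, the *lift* of $P_\theta$ is
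$$a=\big(u,\;wh+(I-hh^\top)g\big),\qquad x^*=(\theta,\Delta h).\tag{12}$$
It satisfies $\mathbb Eaa^\top=I$, $y=\langle a,x^*\rangle+\eta$ and $\operatorname{dist}(x^*,S)=\Delta$.

Call a finite family $(P_\theta)_{\theta\in\Theta}$ *hard at scale $b$* if distinct points of $\Theta$ are at distance at least $b$, and the marginal laws of $(u,y)$ satisfy one of the following.

- **(F)** $|\Theta|\ge16$, and all pairwise KL divergences are at most $\log|\Theta|/(4m)$.
- **(T)** $|\Theta|=2$, and the TV distance is at most $\epsilon/2$.

**Proposition D.3.** Let $\kappa=\max(\alpha,\epsilon)$ and $c'>0$. Suppose a family is hard at scale $b$, that $b^2\ge c'\kappa\Delta^2$, and that $\mathbb Ew^4\le1/(c'\kappa)$ in each of its models. Suppose (6) holds with $c$ small in terms of $c'$. Then for every estimator, some Huber $\epsilon$-contamination of some lift gives
$$\Pr\big[\|\hat x-x^*\|^2\ge\Delta^2+b^2/8\big]\ge1/3.$$
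If $\Delta=0$, the upper limit on $m$ is not needed.

*Proof.* In case (F), put $P'_\theta=P_\theta$.

In case (T), multiply the pointwise maximum of the two $(u,y)$-laws by $1-\epsilon/2$. The result has mass at most $1$, so some probability measure dominates it. We can therefore choose $P'_\theta=(1-\epsilon/2)P_\theta+(\epsilon/2)Q_\theta$ with the same $(u,y)$-marginal for both values of $\theta$. We set $w=0$ under $Q_\theta$.

Draw $\theta$ uniformly from $\Theta$, and then draw $m$ triples $(u_i,w_i,y_i)$ from $P'_\theta$. Write $\mathcal D$ for $\theta$ together with these triples. Any guess of $\theta$ based on $(u_i,y_i)_{i\le m}$ and independent randomness is wrong with probability at least $1/2$. This is Fano's inequality in case (F), and is immediate in case (T).

Next define $W\in\mathbb R^m$ according to the two regimes in (6).

- If $m\le c\sqrt n$, put $W_i=w_i$.
- Otherwise $m\le c\epsilon^5n$. Independently for each $i$, put $W_i=(1-2/\epsilon)w_i$ with probability $\epsilon/2$, and $W_i=w_i$ otherwise. Then $\mathbb E[W\mid\mathcal D]=0$.

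Draw $h$ uniformly, and form the rows by (12) with $W_i$ in place of $w$. For fixed $(\theta,h)$, the pairs $(a_i,y_i)$ are i.i.d., and their law dominates $(1-\epsilon/2)^2\ge1-\epsilon$ times the clean law. They therefore form a Huber-contaminated sample. The second blocks of the rows form the matrix $B$ of Proposition D.2.

We apply Proposition D.2(i) conditionally on $\mathcal D$. Its hypothesis holds with probability at least $0.99$ when $c$ is small, by Markov's inequality:

- In the first regime take $M_i=|w_i|$. With probability at least $0.99$ we have $\sum_iw_i^2\le100m$. The quantity in the hypothesis is then $O(m^2)=O(c^2n)$.
- In the second regime take $M_i=2|w_i|/\epsilon$. With probability at least $0.99$ we have $\sum_iM_i^4\le1600m/(c'\epsilon^5)\le1600cn/c'$.

So $(\mathcal D,B)$ is within TV distance $0.02$ of $(\mathcal D,\Gamma)$, with $\Gamma$ independent of $\mathcal D$. Write $\hat x=(\hat x_1,\hat x_2)\in\mathbb R^{n_0}\times\mathbb R^\ell$. Rounding $\hat x_1$ to the nearest point of $\Theta$ is a guess of $\theta$, so
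$$\Pr[\|\hat x_1-\theta\|\ge b/2]\ge0.48.$$

Let $e$ be a unit vector parallel to $\hat x_2$. Then
$$\|\hat x-x^*\|^2\ge\|\hat x_1-\theta\|^2+\Delta^2-\Delta^2\langle e,h\rangle^2.$$
We have $\mathbb E\|W\|^2\le m$ in the first regime and $\mathbb E\|W\|^2\le2m/\epsilon$ in the second. Proposition D.2(ii), applied conditionally on $\mathcal D$, bounds $\mathbb E\langle e,h\rangle^2$ by $O(c^2/m)$ and $O(c\epsilon^4)$ respectively. Both are $O(c\kappa)$, since $\alpha\ge1/m$.

For small $c$, Markov's inequality now gives $\Delta^2\langle e,h\rangle^2\le b^2/8$ with probability at least $0.99$. The claimed event thus has probability at least $0.47$ on average over $(\theta,h)$, and hence for some $(\theta,h)$.

If $\Delta=0$, take the second block of every row to be an independent standard Gaussian. The bound on guessing $\theta$ then applies directly, for every $m$. ∎

### D.4 Three hard families

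We omit any family below whose scale is zero.

**Gaussian rows.** Let $(u,w)$ be standard Gaussian, $\eta\sim N(0,\sigma^2)$ and $\theta\in b\Omega$. Pairwise, $\mathrm{KL}\le2b^2/\sigma^2$, and Pinsker's inequality gives $\mathrm{TV}\le b/\sigma$. The full family satisfies (F) for $b=\sigma\sqrt{c_0\alpha/8}$. Any two members satisfy (T) for $b=\sigma\epsilon/2$. The lifted rows are standard Gaussian.

**Rare large rows.** Let $0<\gamma\le1/2$, $J\sim\mathrm{Bernoulli}(\gamma)$ and $q=\gamma^{1-2/p}/2$. Define a random scale $s>0$ by
$$s^2=\begin{cases}q/\gamma&\text{if }J=1,\\(1-q)/(1-\gamma)&\text{if }J=0.\end{cases}$$
Then $\mathbb Es^2=1$, $\mathbb EJs^2=q$ and $s^2\ge1/2$. Also $\mathbb Es^p\le2^{-p/2}+2^{p/2}\le1.6^p$.

Let $g_1\in\mathbb R^{n_0}$ and $g_0\in\mathbb R$ be standard Gaussian and let $\eta\sim N(0,\sigma^2)$, with $J,g_1,g_0,\eta$ independent. Put $\zeta^2=1-q(1-q)\in[3/4,1]$. For $\omega\in\Omega$, set
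$$u=sg_1,\qquad w=(J-q)\langle u,\omega\rangle+\zeta sg_0,\qquad \theta=q\Delta\omega.$$

We first check Assumption 1. Since $\mathbb E(J-q)s^2=0$ and $\mathbb E(J-q)^2s^2=q(1-q)$, the vector $(u,w)$ is centered and isotropic. Given $J$, the lifted row $a$ is a centered Gaussian vector and $w$ has variance at most $2s^2$. So each unit marginal of $a$ has conditional variance at most $3s^2$. Consequently
$$\|\langle a,v\rangle\|_p\le\sqrt3\cdot1.6\cdot3^{1/4}\,\|v\|\le4\|v\|,\qquad \mathbb Ew^4\le12\,\mathbb Es^4\le27/\gamma.$$

The response simplifies to
$$y=\Delta J\langle u,\omega\rangle+\Delta\zeta sg_0+\eta.$$
Given $J=0$, the law of $(u,y)$ does not depend on $\omega$. Given $J=1$, the KL divergence between two models is
$$\frac{\Delta^2s^2\|\omega-\omega'\|^2}{2(\sigma^2+\Delta^2\zeta^2s^2)}\le\min\Big\{3,\ \frac{\Delta^2\gamma^{-2/p}}{\sigma^2}\Big\}.$$
By convexity and Pinsker's inequality, the laws of $(u,y)$ satisfy
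$$\mathrm{KL}\le3\gamma,\qquad \mathrm{TV}\le\min\{\gamma,\ \gamma^{1-1/p}\Delta/\sigma\}.$$

Now set
$$\gamma_*=\max\Big\{\frac{c_0\alpha}{12},\ \frac\epsilon2,\ \Big(\frac{\sigma\epsilon}{2\Delta}\Big)^{\frac p{p-1}}\Big\}.$$
If $\gamma_*\le1/2$, take $\gamma=\gamma_*$. When the first entry is the largest, (F) holds. Otherwise any two members satisfy (T). In either case we have a hard family at scale $b=q\Delta$, with $\mathbb Ew^4\lesssim1/\kappa$ and
$$b^2\gtrsim\Delta^2(\alpha+\epsilon)^{2-\frac4p}+\Delta^{\frac2{p-1}}(\sigma\epsilon)^{\frac{2(p-2)}{p-1}}.$$
If $\gamma_*>1/2$, then $\Delta<\sigma\epsilon$. Both terms on the right are then $O(\sigma^2\epsilon^2)$, so the Gaussian family already accounts for them.

**An intercept, for part (b) only.** Let $n_0=1$ and $G(z)=((z_1)_+,0,\dots,0)$. Let $u\equiv1$, let $w$ be standard Gaussian, and put $b=\sigma\sqrt{\epsilon/2}$. For $\theta=0$ take $\eta=0$. For $\theta=b$ take $\eta=(2J/\epsilon-1)b$ with $J\sim\mathrm{Bernoulli}(\epsilon/2)$, which is centered and has variance at most $\sigma^2$. The two responses agree when $J=0$, so (T) holds. The lifted rows are $(4,p)$-heavy-tailed.

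**Completing the proof.** If $\rho=0$ there is nothing to prove. Otherwise choose the available family with the largest scale $b$. Then $b^2\gtrsim\rho^2$ in part (a), and $b^2\gtrsim\rho^2+\sigma^2\epsilon$ in part (b).

Since $\kappa\le1$ and $2-4/p\le1$, we have $\rho^2\ge\kappa\Delta^2$. Every family above has $\mathbb Ew^4\lesssim1/\kappa$. So Proposition D.3 applies with a universal $c'$, and Proposition D.1 supplies the network for the first two families. ∎

## E Background

**Symmetrization and contraction** [23, Lemma 6.3 and Theorem 4.12]. For i.i.d. $X_i$ and independent random signs $\varepsilon_i$,
$$\mathbb E\sup_f\Big|\sum_i\big(f(X_i)-\mathbb Ef\big)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_if(X_i)\Big|.$$
If $T\subset\mathbb R^m$ is bounded and each $\varphi_i$ is $1$-Lipschitz with $\varphi_i(0)=0$, then
$$\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|.$$

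**Bousquet's inequality** [24]. Consider a countable class of functions with $|f|\le1$ and $\mathbb Ef^2\le\nu$. Let $\Xi=\sup_f|m^{-1}\sum_if(X_i)-\mathbb Ef|$. For each $s>0$, with probability at least $1-e^{-s}$,
$$\Xi\le\mathbb E\Xi+\sqrt{\frac{2s(\nu+4\,\mathbb E\Xi)}m}+\frac{2s}{3m}\le2\,\mathbb E\Xi+\sqrt{\frac{2s\nu}m}+\frac{3s}m.$$
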